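# Sharp Sample-Width Bounds for Binary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby showed that the generalization error of any binary function on $[0,B]$ exceeds its $\gamma$-width error on $m$ random examples by at most about $4.19\sqrt{B/(\gamma m)}$. We characterize the best possible constant in this bound and show that it lies between $0.402$ and $0.448$. We also show that the square-root rate occurs only when a translation by at most $\gamma$ changes the distribution substantially. For densities of bounded variation, the term that depends on the width falls to order $B/(\gamma m)$. Both results come with matching lower bounds.

*Key words:* Sample width, Generalization error, Optimal constants

## 1 Introduction

### 1.1 The price of a small width

A binary function has width at least $\gamma$ on a labeled point if it takes the correct value everywhere at distance less than $\gamma$ from that point. Anthony and Ratsaby [2] introduced this notion as a substitute for the margin. Let $L(h)$ be the generalization error of $h$, and let $L^\gamma_\zeta(h)$ be the fraction of the sample $\zeta$ on which $h$ fails to have width $\gamma$. Their main result [2, Theorem 2] is that, with probability at least $1-\delta$, all $h$ and all $\gamma\in(0,B]$ satisfy

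$$L(h)<L^\gamma_\zeta(h)+\sqrt{\frac8m\left(\frac{2B}{\gamma}\ln3+\ln\frac{32B}{\delta\gamma}\right)}.\tag{1}$$

Width and margin bounds have since been extended to metric spaces [3, 4, 5, 10], and the optimal order of scale-sensitive uniform convergence is now known [1]. These results do not identify the smallest term that can replace the square root in (1), or the distributions for which a term of that order is needed. This paper addresses both questions. The constants obtainable from earlier methods are discussed at the end of Section 3.2.

### 1.2 Notation

Let $X=[0,B]$, $Y=\{-1,+1\}$ and $Z=X\times Y$. A *binary function* is any Borel map $h:X\to Y$. The functions used in our lower bounds have finitely many discontinuities, so they also belong to the class considered in [2]. The *width* of $h$ at $x$ is

$$\omega_h(x)=h(x)\sup\{a\ge0: h\text{ is constant on }[x-a,x+a]\cap X\}.$$

For $\gamma>0$, put

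$$C_h=\{(x,y):h(x)=y\},\qquad R_h^\gamma=\{(x,y):y\,\omega_h(x)\ge\gamma\}.$$

Thus $(x,y)\in R^\gamma_h$ exactly when $h=y$ on $(x-\gamma,x+\gamma)\cap X$.

The sample $\zeta$ consists of $m$ independent draws from a distribution $P$ on $Z$, and $P_\zeta$ is its empirical measure. Then $L(h)=1-P(C_h)$ and $L^\gamma_\zeta(h)=1-P_\zeta(R^\gamma_h)$. The quantity to be bounded is the *gap*

$$G_\gamma=\sup_h\big(L(h)-L^\gamma_\zeta(h)\big)=\sup_h\big(P_\zeta(R^\gamma_h)-P(C_h)\big).$$

The gap is measurable. Indeed, it suffices to consider the finitely many functions that are correct on the $\gamma$-intervals around some subset of the sample and agree elsewhere with a fixed maximizer of $L$.

Throughout, $a_+=\max\{a,0\}$ and $N=N(\gamma)=\lfloor B/\gamma\rfloor+1$. The *cells* $I_1,\dots,I_N$ are consecutive intervals of length $B/N<\gamma$ that partition $X$.

We use two parameters of $P$. Regard $P$ as a measure on $\mathbb R\times Y$, and let $E+s$ denote the translate of a Borel set $E$ by $s$ in the first coordinate. Define

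$$\Delta(\gamma)=\sup_{0\le s\le\gamma}\ \sup_E|P(E+s)-P(E)|,\qquad \Lambda(\gamma)=\int\frac{dP(x,y)}{P\big((x-\gamma,x+\gamma)\times\{y\}\big)}.$$

We have $0<\Delta(\gamma)\le1$. Also $1\le\Lambda(\gamma)\le2N$, because each set $I_j\times\{y\}$ contributes at most $1$ to the integral.

## 2 A related problem: Gaussian weights on a path

The optimal constant comes from a finite-dimensional problem, which we treat first. Call $\sigma\in\{-1,0,1\}^n$ *admissible* if $\sigma_j\sigma_{j+1}\ne-1$ for all $j$. These are the configurations of the lattice Widom–Rowlinson model [12] on a path. For a real array $w=(w_{j,y})_{j\le n,\,y\in Y}$, let

$$M_n(w)=\max_{\sigma\text{ admissible}}\ \sum_{j:\sigma_j\ne0}w_{j,\sigma_j}.$$

With independent standard normal variables $g_{j,y}$, define

$$F_n=\max\Big\{\mathbb E\,M_n\big((s_{j,y}g_{j,y})\big):\ s_{j,y}\ge0,\ \sum_{j,y}s_{j,y}^2=1\Big\}.$$

**Theorem 1** *The limit $\kappa=\lim_n F_n/\sqrt n$ exists, and for every $n$,*

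$$\kappa\sqrt n\le F_n\le\kappa\sqrt{n+1}.\tag{2}$$

*Moreover,*

$$0.402<\sqrt{\frac{65}{128\pi}}\le\kappa\le\frac{3-\sqrt2}{2\sqrt\pi}<0.448.$$

**Proof.** Dropping the constraint between sites $n$ and $n+1$ and applying Cauchy–Schwarz gives $F_{n+k}^2\le F_n^2+F_k^2$. By Fekete's lemma, $F_n^2/n$ converges to its infimum $\kappa^2$. Next, take $q$ copies of an optimal array for $F_n$, scale each by $q^{-1/2}$, and follow each by an unused site. This gives $F_{q(n+1)}\ge\sqrt q\,F_n$, and letting $q\to\infty$ completes the proof of (2).

For the lower estimate, take $s_{j,+}=8/\sqrt{65n}$ and $s_{j,-}=1/\sqrt{65n}$. Set $\sigma_j=1$ if $g_{j,+}>0$. Set $\sigma_j=-1$ if $g_{j,-}>0$ and $g_{i,+}\le0$ for all $|i-j|\le1$. Otherwise set $\sigma_j=0$. This sequence is admissible, so

$$F_n\ge\frac{n(8+1/8)}{\sqrt{2\pi}\sqrt{65n}}=\sqrt{\frac{65n}{128\pi}}.$$

For the upper estimate we bound $F_2$. We first show that if $A=s_1(g_1)_++s_2(g_2)_+$, with $s_1,s_2\ge0$ and $\rho=\sqrt{s_1^2+s_2^2}$, then

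$$\mathbb E(A-z)_+\le\sqrt2\,\mathbb E(\rho g_1-z)_+\qquad(z\ge0).\tag{3}$$

We may assume $s_1=\cos\beta$ and $s_2=\sin\beta$ with $0\le\beta\le\pi/4$. Let $a(\phi)=s_1(\cos\phi)_++s_2(\sin\phi)_+$, which is at most $1$. By conditioning on the length of $(g_1,g_2)$, it suffices to prove that

$$J(z)=\sqrt2\int_{-\pi}^{\pi}(\cos\phi-z)_+\,d\phi-\int_{-\pi}^{\pi}(a(\phi)-z)_+\,d\phi$$

is nonnegative on $[0,1]$. The set $\{a>z\}$ has measure $\ell_1(z)+\ell_2(z)$, where

$$\ell_i(z)=\begin{cases}\arccos s_i+\arccos(z/s_i),&z<s_i,\\ \arccos z,&z\ge s_i.\end{cases}$$

Writing $\alpha=\arccos z$, we therefore have $J'(z)=\ell_1(z)+\ell_2(z)-2\sqrt2\,\alpha$.

We claim that $\ell_1(z)\le(1+\sqrt{2/3})\alpha$. This is clear if $z\ge s_1$. Otherwise $\ell_1(z)=\beta+\beta'$, where $\cos\beta\cos\beta'=\cos\alpha$. Both angles are at most $\alpha$. The smaller one, $\tau$, is at most $\pi/4$, so $\sin^2\alpha\ge1-\cos^4\tau\ge\frac32\sin^2\tau$. Hence $\tau/\alpha\le\sin\tau/\sin\alpha\le\sqrt{2/3}$, which proves the claim.

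Since $2+\sqrt{2/3}<2\sqrt2$, we get $J'\le0$ on $[s_2,1]$, and so $J\ge J(1)=0$ there. On $(0,s_2)$, convexity of $v\mapsto v^{-1/2}$ gives

$$J''(z)=\frac{2\sqrt2}{\sqrt{1-z^2}}-\frac1{\sqrt{s_1^2-z^2}}-\frac1{\sqrt{s_2^2-z^2}}\le0.$$

As $J(0)=2\sqrt2-2(s_1+s_2)\ge0$ and $J(s_2)\ge0$, this proves (3).

For $n=2$, the maximum defining $M_2$ equals $\max\{A^{+},A^{-}\}$, where $A^y=\sum_{j=1}^2s_{j,y}(g_{j,y})_+$. Let $\rho_y^2=s_{1,y}^2+s_{2,y}^2$, so that $\rho_+^2+\rho_-^2=1$. Take independent nonnegative variables $\tilde A^y$ with $\Pr(\tilde A^y>z)=\sqrt2\Pr(\rho_yg_1>z)$ for $z\ge0$. Since $\max\{a,b\}=b+(a-b)_+$, two applications of (3) give

$$\mathbb E\max\{A^+,A^-\}\le\mathbb E\max\{\tilde A^+,\tilde A^-\}=\frac{\sqrt2(\rho_++\rho_-)}{\sqrt{2\pi}}-2\,\mathbb E\min\{\rho_+(g_1)_+,\rho_-(g_2)_+\}.$$

Cauchy's perimeter formula, applied to a right triangle with legs $\rho_+$ and $\rho_-$, gives

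$$\mathbb E\max\{0,\rho_+g_1,\rho_-g_2\}=\frac{\rho_++\rho_-+1}{2\sqrt{2\pi}}.$$

The expected minimum above is therefore $(\rho_++\rho_--1)/(2\sqrt{2\pi})$. It follows that

$$\mathbb E\max\{A^+,A^-\}\le\frac{(\sqrt2-1)(\rho_++\rho_-)+1}{\sqrt{2\pi}}\le\frac{3-\sqrt2}{\sqrt{2\pi}}.$$

Finally, $\kappa\le F_2/\sqrt2$ by (2). $\square$

We have no closed form for $\kappa$, but by (2) the number $F_n$ determines it to within a factor $\sqrt{1+1/n}$.

## 3 Sharp bounds on generalization error in terms of width error

### 3.1 The main theorem

Like (1), the following result holds for all distributions, and simultaneously for all functions and all widths.

**Theorem 2** *Let $P$ be any probability distribution on $Z$ and let $\delta\in(0,1)$. For $\gamma>0$, let $u=u(\gamma)=\min\{u_1,u_2\}$, where*

$$u_1=\kappa\sqrt{\frac{N+1}m}+\frac Nm,\qquad u_2=\frac{\Lambda(\gamma)}{2m}+2\sqrt{\frac{\Lambda(\gamma)\Delta(\gamma)}m}.$$

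*Then, with $P^m$-probability at least $1-\delta$, every binary function $h$ and every $\gamma>0$ satisfy*

$$L(h)<L^\gamma_\zeta(h)+u+\frac1{\sqrt m}\left(\frac32+\sqrt{\ln\big(2+u\sqrt m\big)+\frac12\ln\frac1\delta}\right).\tag{4}$$

The right side increases with $u$, so $u$ may be replaced by any upper bound.

The term $u_1$ does not depend on $P$. Suppose that $\delta$ is fixed, $B/\gamma\to\infty$ and $B/(\gamma m)\to0$. Then (4) bounds the gap by $(\kappa+o(1))\sqrt{B/(\gamma m)}$, whereas the constant in (1) is $4\sqrt{\ln3}\approx4.19$. In this regime the sample size required for a given accuracy falls by a factor of more than $87$. For a finite example, take $B/\gamma=100$, $m=10^5$ and $\delta=0.01$. The bound on the gap is then $0.136$ from (1) and $0.027$ from (4).

The term $u_2$ improves the rate. If the marginal of $P$ on $X$ has a density, then $\Delta(\gamma)\to0$ as $\gamma\to0$, so in the same regime the gap is $o(\sqrt{B/(\gamma m)})$. Under a mild further condition, the dependence on $\gamma$ improves to the square of that in (1).

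**Corollary 3** *Suppose that $P(dx\times\{y\})=f_y(x)\,dx$, where the total variations on $\mathbb R$ of $f_+$ and $f_-$, extended by zero, sum to $V<\infty$. Then, with probability at least $1-\delta$, all $h$ and all $\gamma\in(0,B]$ satisfy*

$$L(h)\le L^\gamma_\zeta(h)+O\left(\frac B{\gamma m}+\sqrt{\frac{BV+\ln(1/\delta)}m}\right),$$

*with an absolute implied constant.*

**Proof.** We have $\Delta(\gamma)\le\gamma V/2$ and $\Lambda(\gamma)\le2N$, so $u_2\le N/m+2\sqrt{(B+\gamma)V/m}$. Substitute this in (4), noting that $BV\ge2$. $\square$

The next theorem shows that these bounds are sharp. It is stated for expectations. By inequality (7) below, $G_\gamma\ge\mathbb EG_\gamma-\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$.

**Theorem 4**

*(a) For all $m$ and $\gamma$ there is a distribution, under which the label is a function of $x$, such that*

$$\mathbb EG_\gamma\ge\kappa\sqrt{\frac B{\gamma m}}-\frac Nm-\frac1{2\sqrt m}.$$

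*(b) If $P$ is uniform on $X\times\{+1\}$ and $\gamma\le B/2$, then*

$$u_2\le\frac B{4\gamma m}+\frac2{\sqrt m}\qquad\text{and}\qquad\mathbb EG_\gamma\ge\frac B{4\gamma m+B}-\frac\gamma B-\frac1{2\sqrt m}.$$

*(c) For every integer $k$ with $2\le k\le\min\{m,B/(2\gamma)\}$ there is a distribution with $\Delta(\gamma)=2k\gamma/B$ and*

$$\mathbb EG_\gamma\ge\sqrt{\frac{\Lambda(\gamma)\Delta(\gamma)}{40m}}.$$

By (a), $\kappa$ is the smallest leading constant possible in a bound of the form (1). By (b), the gap for the uniform distribution is asymptotic to $B/(4\gamma m)$ when $\sqrt m\ll B/\gamma\ll m$, so the coefficient $1/2$ in $u_2$ cannot be reduced. By (c), the second term of $u_2$ has the right order for values of $\Delta$ ranging from $4\gamma/B$ up to a constant, whenever $B/\gamma\le m$.

### 3.2 Proofs

#### Overview

We bound $\mathbb EG_\gamma$ in two ways and then apply concentration. The first bound reduces the problem to that of Section 2. The second uses the fact that each correctly classified interval has, at its ends, probability that counts in $P(C_h)$ but not in $P_\zeta(R^\gamma_h)$. This probability acts as a toll on each interval.

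It is convenient to use a Poisson sample. Let $\nu$ be a Poisson process with intensity $mP$, and put

$$\Gamma_\gamma=\sup_h\big(\nu(R_h^\gamma)-mP(C_h)\big).$$

Realize $\zeta$ and $\nu$ as the first $m$ and the first $m'$ terms of one i.i.d. sequence, where $m'$ is an independent Poisson variable of mean $m$. Adding a point increases the supremum by an amount in $[0,1]$, and $\mathbb E(m'-m)_+=\mathbb E(m-m')_+\le\sqrt m/2$. Hence

$$\left|\mathbb EG_\gamma-\frac{\mathbb E\Gamma_\gamma}m\right|\le\frac1{2\sqrt m}.\tag{5}$$

#### Reduction to admissible sequences

**Lemma 5** *For every $h$ and $\gamma$ there is an admissible $\sigma\in\{-1,0,1\}^N$ such that*

$$R^\gamma_h\subseteq\bigcup_{j:\sigma_j\ne0}I_j\times\{\sigma_j\}\subseteq C_h.$$

**Proof.** If $R^\gamma_h$ meets $I_j\times\{y\}$, then $h=y$ on the closure of $I_j$, because the cell has length less than $\gamma$. In that case set $\sigma_j=y$. If there is no such $y$, set $\sigma_j=0$. Both inclusions follow. The closures of adjacent cells intersect, so $\sigma$ is admissible. $\square$

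We use Goldstein's mean central limit theorem [9]. It states that if independent centered variables $\xi_i$ have total variance $v>0$, then the $L^1$-Wasserstein distance between their sum and the normal law $\mathcal N(0,v)$ is at most $\sum_i\mathbb E|\xi_i|^3/v$.

A centered Poisson variable of variance $\lambda$ is a sum of $k$ independent centered Poisson variables of variance $\lambda/k$. The sum of their third absolute moments tends to $\lambda$ as $k\to\infty$. Its distance from $\mathcal N(0,\lambda)$ is therefore at most $1$.

As a function of a single coordinate $w$, $M_n$ has the form $\max\{a,b+w\}$. This is $w/2$ plus a $\frac12$-Lipschitz function. Let $\xi_{j,y}$ be independent centered Poisson variables with variances $\lambda_{j,y}$. Replacing the $2n$ coordinates one at a time gives

$$\Big|\mathbb EM_n(\xi)-\mathbb EM_n\big((\sqrt{\lambda_{j,y}}\,g_{j,y})\big)\Big|\le n.\tag{6}$$

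By Lemma 5, $\Gamma_\gamma\le M_N(\xi)$ with $\xi_{j,y}=(\nu-mP)(I_j\times\{y\})$. These variances sum to $m$, so (6) and (2) give

$$\mathbb E\Gamma_\gamma\le\sqrt m\,F_N+N\le mu_1.$$

#### Intervals with tolls

When the tolls are constant, the quantity $T$ below is the upward truncated variation of a random walk. Łochowski and Miłoś [13] studied this functional for diffusions. We need a non-asymptotic bound with varying tolls. Its proof averages over a threshold, much as one can integrate Doob's upcrossing inequality over levels.

**Lemma 6** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances $v_j$. Let $l_j,r_j\ge0$, and suppose that $v_j=0$ whenever $l_j+r_j=0$. Let $T$ be the maximum, over all families of disjoint index intervals $[a,b]$, of*

$$\sum_{[a,b]}\big(\xi_a+\dots+\xi_b-l_a-r_b\big).$$

*Then, with the convention $0/0=0$,*

$$\mathbb ET\le\sum_{j=1}^n\frac{v_j}{2(l_j+r_j)}+\frac12\sum_{j=2}^n\big((l_j-l_{j-1})_++(r_{j-1}-r_j)_+\big).$$

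**Proof.** Let $T_j$ be the optimum for the first $j$ indices. Let $Q_j$ be the optimum when the last interval must end at $j$ and its toll $r_j$ is waived. With $T_0=0$ and $Q_0=-\infty$, we have

$$Q'_j=\max\{Q_{j-1},T_{j-1}-l_j\},\qquad Q_j=Q_j'+\xi_j,\qquad T_j=\max\{T_{j-1},Q_j-r_j\}.$$

Put $U_j(\tau)=\tau r_j-(1-\tau)l_j$ and

$$\Psi_j(t,q)=\int_0^1\max\{t,\ q-U_j(\tau)\}\,d\tau.$$

Because $-l_j\le U_j\le r_j$, neither maximization in the recursion changes $\Psi_j$:

$$\Psi_j(T_{j-1},Q_j')=\Psi_j(T_{j-1},Q_{j-1}),\qquad\Psi_j(T_j,Q_j)=\Psi_j(T_{j-1},Q_j'+\xi_j).$$

If $l_j+r_j>0$, the derivative of $\Psi_j$ in $q$ is Lipschitz with constant $1/(l_j+r_j)$. Otherwise $\xi_j=0$ almost surely. Since $\xi_j$ is centered and independent of $(T_{j-1},Q'_j)$, Taylor's formula gives

$$\mathbb E\Psi_j(T_j,Q_j)\le\mathbb E\Psi_j(T_{j-1},Q_{j-1})+\frac{v_j}{2(l_j+r_j)}.$$

Furthermore, pointwise,

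$$\Psi_j-\Psi_{j-1}\le\int_0^1(U_{j-1}-U_j)_+\,d\tau\le\tfrac12\big((l_j-l_{j-1})_++(r_{j-1}-r_j)_+\big).$$

Sum these inequalities, using $\Psi_1(T_0,Q_0)=0$ and $T\le\Psi_n(T_n,Q_n)$. $\square$

To apply the lemma, fix an integer $k\ge2$ and a number $\theta\in(0,1]$. For $j\in\mathbb Z$, let $J_j=[j\gamma/k,(j+1)\gamma/k)$. Fix a label $y$, which we suppress in the notation, and set

$$p_j=P(J_j\times\{y\}),\qquad\xi_j=\nu(J_j\times\{y\})-mp_j,$$
$$l_j=p_{j-k+1}+\dots+p_j,\qquad r_j=p_{j+1}+\dots+p_{j+k-1}.$$

Given $h$, call $j$ *marked* if $R^\gamma_h$ meets $J_j\times\{y\}$. In that case $h=y$ on $J_i\cap X$ for all $|i-j|\le k-1$. Split the marked indices into groups, starting a new group whenever two successive marked indices differ by at least $2k$. There are at most $N$ groups.

For a group with first index $a$ and last index $b$, we have $h=y$ on $J_i\cap X$ for all $a-k+1\le i\le b+k-1$. These ranges are disjoint for different groups. The contribution of label $y$ to $\nu(R_h^\gamma)-mP(C_h)$ is therefore at most

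$$\sum_{[a,b]}\Big(\sum_{j=a}^b\xi_j-m(l_a-p_a)-mr_b\Big)\le\sum_{[a,b]}\Big(\sum_{j=a}^b\xi_j-\theta ml_a-\theta mr_b\Big)+\theta m\sum_{[a,b]}p_a.$$

Apply Lemma 6 to the first sum on the right, with variances $mp_j$ and tolls $\theta ml_j$ and $\theta mr_j$. Then add the results for the two labels. Three terms arise.

*The variance term.* For $x\in J_j$, the intervals counted in $l_j+r_j$ cover the open interval of radius $(1-1/k)\gamma$ about $x$. Hence

$$\sum_{y}\sum_j\frac{p_j}{2\theta(l_j+r_j)}\le\frac{\Lambda((1-1/k)\gamma)}{2\theta}.$$

As $k\to\infty$, this bound tends to $\Lambda(\gamma)/(2\theta)$ by dominated convergence, since $\Lambda(\gamma/2)<\infty$.

*The variation term.* We have $l_j-l_{j-1}=p_j-p_{j-k}$ and $r_{j-1}-r_j=p_j-p_{j+k-1}$. For either expression, the sum of the positive parts over $j$ and $y$ has the form $P(E)-P(E+s)$ with $|s|\le\gamma$. This term is therefore at most $\theta m\Delta(\gamma)$.

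*The term $\theta m\sum p_a$.* The sum involves at most $2N$ intervals of length $\gamma/k$. Uniformly in $h$, it is at most $P(E_0)+o(1)$ as $k\to\infty$, where $E_0$ is the set of atoms of $P$. For all but countably many $s$ we have $P(E_0+s)=0$, and so $P(E_0)\le\Delta(\gamma)$.

Letting $k\to\infty$, we obtain

$$\mathbb E\Gamma_\gamma\le\frac{\Lambda(\gamma)}{2\theta}+2\theta m\Delta(\gamma).$$

The choice $\theta=\min\{1,\sqrt{\Lambda(\gamma)/(4m\Delta(\gamma))}\}$ gives $\mathbb E\Gamma_\gamma\le mu_2$.

#### Completing the proof of Theorem 2

By (5) and the two bounds above, $\mathbb EG_\gamma\le u(\gamma)+1/(2\sqrt m)$.

We use McDiarmid's inequality [14]: if changing one sample point changes a statistic $H$ by at most $1/m$, then

$$\Pr\left(H-\mathbb EH>\sqrt{\frac{\ln(1/\delta)}{2m}}\right)\le\delta.\tag{7}$$

This applies to $\pm G_\gamma$, and to the supremum of $G_\gamma$ over any fixed set of widths.

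For $j\ge1$, let $H_j=\sup\{G_\gamma:u(\gamma)\le j/\sqrt m\}$, omitting those $j$ for which no width qualifies. The gap is non-increasing in $\gamma$, so $H_j$ is the non-decreasing limit of $G_\gamma$ along a deterministic sequence of qualifying widths. Thus $\mathbb EH_j\le(j+\frac12)/\sqrt m$.

Apply (7) to $H_j$ with confidence parameter $\delta/(j(j+1))$. With probability at least $1-\delta$, for all $j$,

$$H_j\le\frac{j+1/2}{\sqrt m}+\sqrt{\frac{2\ln(j+1)+\ln(1/\delta)}{2m}}.$$

Given $\gamma$, take $j=\lceil u(\gamma)\sqrt m\rceil$, which is less than $u(\gamma)\sqrt m+1$. This gives (4). $\square$

#### Proof of Theorem 4

(a) Let $n=\lceil B/\gamma\rceil\le N$, and choose $\eta\in(0,\gamma)$ with $(n-1)\gamma+n\eta\le B$. For $j\le n$, put

$$x_{j,+}=(j-1)(\gamma+\eta),\qquad x_{j,-}=x_{j,+}+\eta.$$

Give $(x_{j,y},y)$ probability $s_{j,y}^2$, where the array $s$ attains $F_n$.

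Let $\sigma$ be admissible. For each $j$ with $\sigma_j\ne0$, set $h=\sigma_j$ on the open interval of radius $\gamma$ about $x_{j,\sigma_j}$. This interval contains $x_{j,+}$ and $x_{j,-}$ and no other support point. Intervals carrying opposite signs are disjoint, since their centers are more than $2\gamma$ apart. For each $j$ with $\sigma_j=0$, set $h(x_{j,y})=-y$ for both $y$. Set $h=1$ everywhere else.

The atoms in $C_h$ are then exactly the points $(x_{j,\sigma_j},\sigma_j)$ with $\sigma_j\neq0$, and all of them lie in $R^\gamma_h$. Hence $\Gamma_\gamma\ge M_n(\xi)$, where $\xi$ is the array of centered counts at the atoms. By (6) and (2), $\mathbb E\Gamma_\gamma\ge\kappa\sqrt{mn}-n$. Now apply (5).

(b) Direct calculation gives $\Delta(\gamma)=\gamma/B$ and $\Lambda(\gamma)=B/(2\gamma)+2\ln2-1$. The bound on $u_2$ follows.

For the lower bound we use the classical storage model with finite capacity. Sentenac et al. [15] use a related confined random walk to find the size of a maximum matching between two uniform samples.

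Rescale $X$ to $[0,m]$. Then $\nu$ has unit rate, $mP$ is Lebesgue measure, and the width becomes $t=\gamma m/B$. Consider a store of capacity $K=2t$, whose content $Q(x)$ starts at $0$ and drains at unit rate while positive. Each point of $\nu$ adds one unit, and any excess over $K$ overflows. Let $W$ be the total overflow on $[0,m]$.

For each busy period that contains an overflow, let $a$ be its starting point and $b$ the position of its last overflow. Since $Q(b)=K$, the overflow in that period is $\nu([a,b])-(b-a)-2t$. Set $h=1$ on the intervals $(a-t,b+t)$ and $h=-1$ elsewhere. This function shows that $\Gamma_\gamma\ge W$.

Between points of $\nu$, $Q^2$ has derivative $-2Q$. At a point where the prior content is $Q$ and the overflow is $o\in[0,1]$, it increases by

$$2Q+1-(2Ko+o^2)\ge2Q+1-(2K+1)o.$$

The terms in $2Q$ cancel in expectation, because $\nu$ has unit rate. Hence

$$K^2\ge\mathbb EQ(m)^2\ge m-(2K+1)\mathbb EW,$$

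which gives $\mathbb EW\ge m/(4t+1)-t$. Now apply (5).

(c) Let all labels be $+1$. Let $x$ be uniform on $k$ closed intervals of length $B/(2k)$, separated by gaps of the same length. The gaps have length at least $\gamma$, so $\Delta(\gamma)=2k\gamma/B$. Also $\Lambda(\gamma)\le N\le5B/(4\gamma)$. Thus $\Lambda(\gamma)\Delta(\gamma)\le5(k-1)$.

Set $h=-1$ on the intervals containing fewer than $m/k$ sample points, and $h=1$ elsewhere. This gives

$$\mathbb EG_\gamma\ge\frac k{2m}\,\mathbb E\big|\mathrm{Bin}(m,1/k)-m/k\big|.$$

Berend and Kontorovich [7] proved that $\mathbb E|\mathrm{Bin}(m,p)-mp|\ge\sqrt{mp(1-p)/2}$ for $m\ge2$ and $1/m\le p\le1-1/m$. Therefore $\mathbb EG_\gamma\ge\sqrt{(k-1)/(8m)}$, as required. $\square$

#### Comparison with partition bounds

A standard way to improve the constant in (1) is to bound the gap by the total variation distance between the true and empirical histograms on the $2N$ sets $I_j\times\{y\}$. This is the approach of the robustness bounds of Xu and Mannor [16]. Combined with the sharp asymptotics for that distance [11], it gives the leading constant $1/\sqrt\pi\approx0.564$. This is the best constant we know how to extract from published results, and Theorem 1 shows that it is not optimal.

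The partition argument treats the $2N$ sets as unrelated. Lemma 5 retains the constraints within a cell and between neighboring cells, and Theorem 4(a) shows that no further constraint helps in the worst case. The partition argument also cannot give Corollary 3. For the uniform distribution and $\sqrt m\ll N\ll m$, the histogram distance has order $\sqrt{N/m}$, while the gap has order $N/m$.

### 3.3 A special case: small width error

For functions with $L^\gamma_\zeta(h)=0$, Theorem 6 of [2] gives a bound with leading term $(4\ln3)B/(\gamma m)$. The missing-mass estimate of Berend and Kontorovich [6], applied to the $2N$ sets $I_j\times\{y\}$, gives $2N/(em)$ in expectation. The next result has the optimal leading term $N/(em)$, and it does not require the width error to vanish.

**Theorem 7** *Let $P$ be any distribution on $Z$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every binary function $h$ and every $\gamma>0$ satisfy*

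$$L(h)\le3L^\gamma_\zeta(h)+\frac1m\left(\frac Ne+2\sqrt{\frac{Nt}e}+10t\right),\qquad\text{where } t=\ln\frac{2N(N+1)}\delta.$$

*The leading constant $1/e$ cannot be reduced, even for functions with $L^\gamma_\zeta(h)=0$.*

**Proof.** Fix $N$. Let $D_{j,y}=m(P-3P_\zeta)(I_j\times\{y\})$ and

$$W_j=\max\{D_{j,+},\ D_{j,-},\ D_{j,+}+D_{j,-}\}.$$

Taking complements in Lemma 5 shows that $m(L(h)-3L^\gamma_\zeta(h))\le\sum_jW_j$ for all $h$ and all $\gamma$ with $N(\gamma)=N$.

We use Choi's result [8] that the median of a Poisson variable of mean $\lambda$ lies in $[\lambda-\ln2,\lambda+1/3)$. In particular, $\Pr(m'\le m)\ge1/2$. Adding sample points cannot increase $\sum_jW_j$, so its upper tail is at most twice the upper tail obtained with the Poisson sample. We may thus work with independent variables of the form $D=\lambda-3S$, where $S$ is Poisson with mean $\lambda$.

Fix $0<s\le1/10$ and put $c=s/(e(1-s))$. For such a variable $D$, let $d=\mathbb Ee^{sD_+}-1$ and $w=\min\{(-D)_+/3,1\}$. We claim that

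$$d\le c\qquad\text{and}\qquad d\le s\,\mathbb Ew.\tag{8}$$

Suppose first that $\lambda\le3$. Then $d=e^{-\lambda}(e^{s\lambda}-1)\le s\lambda e^{-(1-s)\lambda}\le c$. Also $\mathbb Ew=e^{-\lambda}(e^\lambda-1-\lambda^2/3)$, and comparing power series gives $d\le s\,\mathbb Ew$.

Suppose next that $\lambda>3$. Then $\mathbb Ee^{D/2}=\exp(\lambda(e^{-3/2}-1/2))\le0.44$. For $z\ge0$,

$$e^{sz}-1\le sze^{sz}\le\frac{s\,e^{z/2}}{e(1/2-s)}.$$

Therefore $d\le0.44s/(e(1/2-s))\le c\le s/2$. Since $1+\lambda/3\le\lambda-\ln2$, we also have $\mathbb Ew\ge\Pr(S\ge1+\lambda/3)\ge1/2$. This proves (8).

Now let $D$ and $D'$ be the two variables belonging to cell $j$, with associated quantities $d,w$ and $d',w'$. Then

$$e^{sW_j}=e^{sD_+}e^{sD'_+}-\Big(1-e^{-s\min\{(-D)_+,(-D')_+\}}\Big)\le e^{sD_+}e^{sD'_+}-(1-e^{-3s})ww'.$$

The inequality holds because the minimum is at least $3ww'$ and $v\mapsto1-e^{-3sv}$ is concave. By independence and (8),

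$$\mathbb Ee^{sW_j}\le1+d+d'-q\,dd',\qquad\text{where } q=\frac{1-e^{-3s}}{s^2}-1\ge\frac{3-5.5s}s\ge\frac1c.$$

The right side is affine in each of $d,d'\in[0,c]$, and it is at most $1+c$ at all four corners. Hence $\mathbb Ee^{sW_j}\le e^c$. Markov's inequality now shows that, for the original sample,

$$\Pr\left(\sum_jW_j>\frac N{e(1-s)}+\frac ts\right)\le2e^{-t}=\frac\delta{N(N+1)}.$$

If $9\sqrt t\le\sqrt{N/e}$, take $s=\sqrt t/(\sqrt t+\sqrt{N/e})$. The threshold then equals $(\sqrt{N/e}+\sqrt t)^2$. Otherwise take $s=1/10$, and the threshold is at most $N/e+\sqrt{Nt/e}+10t$. A union bound over $N\ge1$ proves the inequality.

For optimality we use the usual extremal example for the missing mass [6]. Let $N\le m$ and let all labels be $+1$. Put mass $1/m$ at each of $0,\gamma,\dots,(N-2)\gamma$, and put the remaining mass at $(N-1)\gamma$. Let $h=-1$ exactly at the unobserved atoms. Then $L^\gamma_\zeta(h)=0$, and $mL(h)$ is at least the number of unobserved atoms among the first $N-1$.

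That number has mean $(N-1)(1-1/m)^m$. It is a sum of negatively correlated indicators, so its variance is at most $N$. It is therefore $(1/e+o(1))N$ in probability as $N\to\infty$. $\square$

## 4 Consequences for learning algorithms

### 4.1 Maximizing the sample width

The algorithm MW of [2] returns a function with zero width error at the largest possible width $\gamma(\zeta)$. Theorem 7 holds for all widths at once, so it applies at $\gamma(\zeta)$ whenever this width is positive and finite. The leading term in the guarantee for this algorithm, and for any other width-maximizing algorithm, thus falls from about $4.39B/(\gamma(\zeta)m)$ to about $0.37B/(\gamma(\zeta)m)$.

### 4.2 Choosing the width

With noisy labels, a natural procedure is to fix $\gamma$ and return any minimizer $\hat h$ of $L^\gamma_\zeta$ over all binary functions. Suppose that $P$ is as in Corollary 3, and let $h^*$ be a fixed function with $k$ discontinuities.

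Every point of $C_{h^*}\setminus R^\gamma_{h^*}$ lies within $\gamma$ of a discontinuity, and the marginal density is at most $V/2$. Hence $\mathbb EL^\gamma_\zeta(h^*)\le L(h^*)+k\gamma V$. By (7) and Corollary 3, for $\gamma\le B$ and with probability at least $1-2\delta$,

$$L(\hat h)\le L(h^*)+k\gamma V+O\left(\frac B{\gamma m}+\sqrt{\frac{BV+\ln(1/\delta)}m}\right).$$

The choice $\gamma=B/\sqrt m$ requires no knowledge of $k$ or $V$, and gives excess error $O(m^{-1/2})$. The same argument based on (1) gives only $O(m^{-1/3})$, even at the best width. Minimizing the width error therefore achieves the same rate in $m$ as the standard bound for empirical risk minimization over functions with at most $k$ sign changes.

## 5 Conclusions and open problems

The best leading constant in the sample-width bound of [2] is the constant $\kappa$ of a Gaussian problem on a path. The square-root rate is needed only for distributions that are sensitive to translation at the scale of the width. For densities of bounded variation, the width costs only order $B/(\gamma m)$.

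Three questions remain open. First, we have located $\kappa$ only within $(0.402,0.448)$, and we do not know the maximizing variance profiles. Second, $u_2$ depends on $P$, and it would be useful to have an equally sharp version computed from the sample. Third, our proof of that bound treats the two labels separately, so its leading term may be improvable when the supports of the two classes overlap.
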